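# A Short Proof of the Large-Update Iteration Bound for Semidefinite Optimization with a Parametric Kernel Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo, Ma, Hu and Fu obtained the iteration bound $O(\sqrt n\log n\log(n/\varepsilon))$ for a large-update interior-point method for semidefinite optimization, based on a kernel function with a parameter $q>1$. We give a short, self-contained proof for the same algorithm and default step size. The bound assumes $\log q=\Theta(\log n)$, an update parameter bounded away from 0 and 1, a threshold $1\le\tau=O(n)$, and a strictly feasible starting point with barrier value at most $\tau$. An explicit bound is proved for every $q>1$. One application of Schur triangularization replaces both the matrix form of exponential convexity and the differentiation of matrix functions.

**Keywords:** Semidefinite Optimization, Interior-Point Methods, Kernel Functions, Large-Update Methods, Schur Triangularization

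## 1. Introduction

Given linearly independent symmetric $n\times n$ matrices $A_1,\dots,A_m$, a symmetric matrix $C$ and a vector $b\in\mathbb R^m$, semidefinite optimization (SDO) deals with the pair of problems

$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Peng, Roos and Terlaky [2] obtained the bound $O(\sqrt n\log n\log(n/\varepsilon))$ for large-update interior-point methods (IPMs) by replacing the logarithmic barrier with self-regular functions. Bai, El Ghami and Roos [3] simplified the analysis for linear optimization (LO) through their eligible kernel functions, and extended it to SDO in [4]. Achache [5] studied, for LO, the kernel function

$$\varphi(t)=\frac{t^2-1}{2}+\frac{q^{1/t-1}-1}{\log q},\qquad t>0,\quad q>1,\tag{1}$$

normalized so that $\varphi(1)=\varphi'(1)=0$. Luo, Ma, Hu and Fu [1] treated SDO with this kernel and the Nesterov–Todd (NT) scaling [6].

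The proof in [1] follows the pattern of [2, 4]. It separates the primal and dual steps by a matrix form of exponential convexity, which rests on multiplicative inequalities for singular values. It then bounds the second derivative of the trace of a matrix function through divided differences. It also imports two estimates from [3] involving the inverse of $\varphi$, and two technical lemmas from [2].

Our aim is to prove the main result of [1], its Theorem 4.3, without these tools. We keep the primal and dual steps together and write the new scaled iterates as $M+N$ and $M-N$. The matrix $M$ is an explicit function of the current scaled iterate, so scalar calculus applies to it. The matrix $N$ has a known norm, and Lemma 2.1 shows that it affects the barrier only to second order. Beyond the spectral theorem, the only matrix result we use is Schur's triangularization theorem. The result and its assumptions are stated in Theorem 4.2.

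The ingredients have precedents. The sum and difference of the scaled directions, and the removal of a skew-symmetric part, are familiar from full-step methods [7, 8, 9]. Lemma 2.1 is a variant of Fan's comparison between the eigenvalues of a matrix and those of its symmetric part [10]. Li and Terlaky [11] use a comparison of this type for a wide-neighborhood method. The scalar estimates in Lemmas 2.2 and 2.3 are standard [2, 3, 12], and the choice of $\rho$ in Lemma 4.1 comes from [3]. Our contribution is to apply the full-step decomposition to the damped step of a large-update kernel method, which gives the short proof of Theorem 4.1.

Section 2 contains the matrix inequality and the properties of $\varphi$. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 concludes.

We write $S^n$ and $S^n_{++}$ for the real symmetric and the positive definite matrices of order $n$, and $E$ for the identity. Further, $A\bullet B=\operatorname{Tr}(A^TB)$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. A scalar function acts on a symmetric matrix through its eigenvalues $\lambda_i(\cdot)$. We abbreviate

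$$p:=\log q,\qquad \ell(x):=1+\frac{\log x}{\log q}\quad(x\ge1).$$

## 2. Preliminaries

### 2.1. An Inequality for Matrix Products

Schur's theorem [13, Theorem 2.3.1] states that if a real square matrix $T$ has only real eigenvalues, then $Z^TTZ$ is upper triangular for some real orthogonal matrix $Z$. The eigenvalues of $T$ are then the numbers $z_i^TTz_i$, where $z_1,\dots,z_n$ are the columns of $Z$.

**Lemma 2.1** Let $\rho>0$ and let $M,N\in S^n$ satisfy $M\pm N\succeq\rho E$. Then the eigenvalues $u_1,\dots,u_n$ of $(M+N)(M-N)$ are real and at least $\rho^2$. For every differentiable convex function $g$ on $(0,\infty)$,

$$\sum_{i=1}^n g(u_i)\le\operatorname{Tr}g(M^2)-g'(\rho^2)\|N\|^2.\tag{2}$$

*Proof:* Put $A=M+N$ and $B=M-N$. The product $AB$ is similar to $A^{1/2}BA^{1/2}\succeq\rho A\succeq\rho^2E$, which gives the first claim. By Schur's theorem there is an orthonormal basis $z_1,\dots,z_n$ with

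$$u_i=(Az_i)^T(Bz_i)=\|Mz_i\|^2-\|Nz_i\|^2.$$

Since $g$ is convex and $u_i\ge\rho^2$,

$$g(u_i)+g'(\rho^2)\|Nz_i\|^2\le g(u_i)+g'(u_i)\|Nz_i\|^2\le g(z_i^TM^2z_i)\le z_i^Tg(M^2)z_i.$$

The last step is Jensen's inequality, with the squared coordinates of $z_i$ in an orthonormal eigenbasis of $M$ as weights. Summing over $i$ gives (2). ∎

### 2.2. The Kernel Function and Its Barrier

Differentiating (1) gives

$$\varphi'(t)=t-\frac{q^{1/t-1}}{t^2},\qquad \varphi''(t)=1+\Big(\frac2t+\frac p{t^2}\Big)\frac{q^{1/t-1}}{t^2}.\tag{3}$$

Thus $\varphi''$ is decreasing and larger than 1, and $\varphi'$ increases from $-\infty$ to $0$ on $(0,1]$. From now on let $g(u):=\varphi(\sqrt u)$. This function is convex, because

$$g'(t^2)=\frac{\varphi'(t)}{2t}=\frac12\Big(1-\frac{q^{1/t-1}}{t^3}\Big)\tag{4}$$

increases with $t$. For $V\in S^n_{++}$, the barrier function and the proximity measure are

$$\Psi(V):=\operatorname{Tr}\varphi(V)=\operatorname{Tr}g(V^2),\qquad \delta(V):=\tfrac12\|\varphi'(V)\|.\tag{5}$$

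**Lemma 2.2** For $V\in S^n_{++}$ one has $\|V-E\|^2\le2\Psi(V)\le4\delta(V)^2$.

*Proof:* Since $\varphi''\ge1$, Taylor's formula at $1$ gives $\varphi(t)\ge\frac12(t-1)^2$. Taylor's formula at $t$ gives

$$0=\varphi(1)\ge\varphi(t)+\varphi'(t)(1-t)+\tfrac12(1-t)^2\ge\varphi(t)-\tfrac12\varphi'(t)^2.$$

Sum both inequalities over the eigenvalues of $V$. ∎

**Lemma 2.3** Let $0<\theta<1$ and $\Psi(V)\le\tau$. Then $\|V\|\le\sqrt n+\sqrt{2\tau}$ and

$$\Psi\Big(\frac V{\sqrt{1-\theta}}\Big)\le\bar\Psi:=\tau+\frac{\theta}{2(1-\theta)}\big(\sqrt n+\sqrt{2\tau}\big)^2.\tag{6}$$

*Proof:* The first bound follows from Lemma 2.2 and the triangle inequality. The second term of (1) is decreasing in $t$, so dividing $V$ by $\sqrt{1-\theta}$ raises $\Psi$ by at most $\frac12\big(\frac1{1-\theta}-1\big)\|V\|^2$. ∎

## 3. The Kernel Function-Based IPM for SDO

Let $(X,y,S)$ be strictly feasible, that is, feasible for (P) and (D) with $X,S\in S^n_{++}$, and let $\mu>0$. The NT scaling is

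$$D:=\Big(X^{1/2}\big(X^{1/2}SX^{1/2}\big)^{-1/2}X^{1/2}\Big)^{1/2},\qquad V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.\tag{7}$$

The matrix $V^2$ is similar to $XS/\mu$. Hence $\Psi(X,S,\mu):=\Psi(V)$ is the sum of the values of $g$ at the eigenvalues of $XS/\mu$. It vanishes exactly when $XS=\mu E$.

With $\bar A_i:=DA_iD/\sqrt\mu$, the scaled search direction solves

$$\bar A_i\bullet D_X=0\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\varphi'(V).\tag{8}$$

In other words, $D_S$ is the orthogonal projection of $-\varphi'(V)$ onto the span of the $\bar A_i$, and $D_X$ is the complementary component. So (8) has a unique solution in symmetric matrices, and $D_X\bullet D_S=0$ gives

$$\|D_X\|,\ \|D_S\|\le\|D_X-D_S\|=\|D_X+D_S\|=2\delta(V).\tag{9}$$

The unscaled directions are $\Delta X:=\sqrt\mu\,DD_XD$ and $\Delta S:=\sqrt\mu\,D^{-1}D_SD^{-1}$. A step of size $\alpha$ along $(\Delta X,\Delta y,\Delta S)$ preserves the linear constraints and produces

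$$X_+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad S_+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}.\tag{10}$$

The method of [1] is the following.

**Algorithm 1** Primal-dual IPM for SDO

> **Input:** $\tau\ge1$; $0<\varepsilon<n$; $0<\theta<1$; a strictly feasible $(X,y,S)$ with $\Psi(X,S,1)\le\tau$.
>
> $\mu:=1$;
>
> **while** $n\mu\ge\varepsilon$ **do** (outer iteration)
>
> > $\mu:=(1-\theta)\mu$;
> >
> > **while** $\Psi(X,S,\mu)>\tau$ **do** (inner iteration)
> >
> > > compute $(\Delta X,\Delta y,\Delta S)$ from (8);
> > >
> > > take an admissible step size $\alpha$ (Section 4);
> > >
> > > $(X,y,S):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$.

## 4. Complexity Analysis

Consider an inner iteration and write $\delta:=\delta(V)$, which is positive by Lemma 2.2. The default step size of [1, (58)] is

$$\tilde\alpha:=\frac1{1+(1+4\delta)(2+p)\,\ell(1+4\delta)^2}.\tag{11}$$

We call a step size *admissible* if it preserves strict feasibility and gives a barrier value no larger than $\tilde\alpha$ does. Theorem 4.1 shows that $\tilde\alpha$ itself is admissible.

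**Lemma 4.1** Define $\rho\in(0,1)$ by $\varphi'(\rho)=-4\delta$, and put $L:=\varphi''(\rho)$. Then

$$\frac{4\delta}\rho\le L\le\frac1{\tilde\alpha},\qquad \lambda_{\min}(V)\ge\rho+\frac{2\delta}L.\tag{12}$$

*Proof:* By (3), we have $\rho^{-2}q^{1/\rho-1}=\rho+4\delta$, and so

$$L=1+\Big(\frac2\rho+\frac p{\rho^2}\Big)(\rho+4\delta)\ge\frac{4\delta}{\rho}.$$

The same equation gives $q^{1/\rho-1}\le1+4\delta$, that is, $1/\rho\le\ell(1+4\delta)$. Hence $L\le1+(2+p)\rho^{-2}(1+4\delta)\le1/\tilde\alpha$.

Every eigenvalue $v$ of $V$ satisfies $\varphi'(v)\ge-2\delta$ by (5). Thus $v>\rho$, and since $\varphi''$ is decreasing, $2\delta\le\varphi'(v)-\varphi'(\rho)\le L(v-\rho)$. ∎

**Theorem 4.1** If $0<\alpha\le\tilde\alpha$, then the new iterate is strictly feasible and

$$\Psi(X_+,S_+,\mu)\le\Psi(V)-\alpha\delta^2.\tag{13}$$

*Proof:* Put

$$M:=V-\frac\alpha2\varphi'(V),\qquad N:=\frac\alpha2(D_X-D_S).$$

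By (8), $M+N=V+\alpha D_X$ and $M-N=V+\alpha D_S$. By (9), (12) and $\alpha L\le1$,

$$\|N\|=\alpha\delta,\qquad M\pm N\succeq(\lambda_{\min}(V)-2\alpha\delta)E\succeq\rho E.$$

Now (10) shows that $X_+$ and $S_+$ are positive definite and that $X_+S_+/\mu$ is similar to $(M+N)(M-N)$. By (4) and (12), $-g'(\rho^2)=2\delta/\rho\le L/2$. Lemma 2.1 therefore gives

$$\Psi(X_+,S_+,\mu)\le\Psi(M)+\tfrac12L\alpha^2\delta^2.\tag{14}$$

The eigenvalues of $M$ are $v_i-\frac\alpha2\varphi'(v_i)$, where $v_i=\lambda_i(V)$. Both $M$ and $V$ have their spectrum in $[\rho,\infty)$, where $\varphi''\le L$. Taylor's formula and $\sum_i\varphi'(v_i)^2=4\delta^2$ yield

$$\Psi(M)\le\sum_{i=1}^n\Big(\varphi(v_i)-\frac\alpha2\varphi'(v_i)^2+\frac{L\alpha^2}8\varphi'(v_i)^2\Big)=\Psi(V)-2\alpha\delta^2+\tfrac12L\alpha^2\delta^2.\tag{15}$$

Combining (14) and (15) with $\alpha L\le1$ proves (13). ∎

It remains to count the iterations. With $\bar\Psi$ from (6), let

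$$\Gamma:=21(2+p)\,\ell\big(8\sqrt{\bar\Psi}\big)^2.$$

**Lemma 4.2** Each outer iteration contains at most $\Gamma\sqrt{\bar\Psi}$ inner iterations.

*Proof:* The update of $\mu$ divides $V$ by $\sqrt{1-\theta}$. By Lemma 2.3 and Theorem 4.1, every inner iteration therefore starts from a barrier value $\Psi$ with $1\le\Psi\le\bar\Psi$. Lemma 2.2 gives $\delta\ge\frac23\sqrt\Psi\ge\frac23$. So $2+4\delta\le7\delta$, and (11) implies

$$1/\tilde\alpha\le7\delta(2+p)\,\ell(12\delta)^2.$$

The function $x/\ell(12x)^2$ increases for $x\ge\frac23$, because its logarithmic derivative is $\frac1x\big(1-\frac2{p+\log(12x)}\big)$ and $\log8>2$. Consequently

$$\tilde\alpha\delta^2\ge\frac{\delta}{7(2+p)\,\ell(12\delta)^2}\ge\frac{2\sqrt\Psi}{21(2+p)\,\ell(8\sqrt\Psi)^2}\ge\frac{2\sqrt\Psi}\Gamma.$$

By Theorem 4.1, the next barrier value is at most $\Psi-2\sqrt\Psi/\Gamma\le(\sqrt\Psi-1/\Gamma)^2$. As $\sqrt\Psi\ge1>1/\Gamma$, each inner iteration lowers $\sqrt\Psi$ by at least $1/\Gamma$. This can happen at most $\Gamma\sqrt{\bar\Psi}$ times. ∎

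**Theorem 4.2** For every $q>1$, Algorithm 1 with the default step size, or with any admissible step sizes, stops after at most

$$21(2+\log q)\left(1+\frac{\log\big(8\sqrt{\bar\Psi}\big)}{\log q}\right)^2\sqrt{\bar\Psi}\ \left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil\tag{16}$$

inner iterations in total. Its output is strictly feasible, with duality gap $X\bullet S<\big(1+\sqrt{2\tau/n}\big)^2\varepsilon$.

In particular, let $n\ge2$ and $\varepsilon\le n/2$. Suppose that $\theta$ is bounded away from 0 and 1, that $\tau=O(n)$, and that $\log q=\Theta(\log n)$, for example $q=1+n$. Then the number of iterations is

$$O\Big(\sqrt n\,\log n\,\log\frac n\varepsilon\Big).$$

*Proof:* After $k\ge1$ outer iterations, $n\mu=n(1-\theta)^k<ne^{-\theta k}$. So there are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ outer iterations, and (16) follows from Lemma 4.2. At termination $n\mu<\varepsilon$ and $\Psi(V)\le\tau$. Since $X\bullet S=\mu\|V\|^2$, Lemma 2.3 gives the bound on the gap.

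Under the additional assumptions, $\bar\Psi=O(n)$. Hence $\ell(8\sqrt{\bar\Psi})=O(1)$ and $\Gamma=O(\log n)$. ∎

**Remark 4.1** The parameter choice is written $q=1+O(n)$ in [1]. We read this as $q=1+\Theta(n)$, which Theorem 4.2 covers. Indeed, the explicit bound [1, (63)] has the stated order only when $\log q=\Theta(\log n)$.

Some lower bound on $q$ is unavoidable for the default step. In every inner iteration $1+4\delta>e$, so $\tilde\alpha\le(\log q)^2$. Also, (8), (10) and $\varphi'(t)<t$ give

$$X_+\bullet S_+=\mu\operatorname{Tr}\big(V^2-\alpha V\varphi'(V)\big)\ge(1-\alpha)\,X\bullet S.$$

The number of default steps needed to halve the gap therefore tends to infinity as $q\downarrow1$.

**Remark 4.2** The bound (16) has the form of [1, (63)], with different absolute constants and with $\bar\Psi$ in place of the quantity $(\tau+\sqrt{2n\tau})/(1-\theta)$ from [1, (59)]. That quantity omits a term proportional to $n$: already for $V=E$, the barrier value after the update is $n\varphi(1/\sqrt{1-\theta})$. The omission does not affect the order stated in Theorem 4.2.

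## 5. Conclusion

We have reproved the large-update iteration bound of [1], for the same algorithm and default step size and with $\log q=\Theta(\log n)$. Lemma 2.1 compares the barrier after a damped NT step with the barrier at the matrix $V-\frac\alpha2\varphi'(V)$, which commutes with $V$. After this comparison, the analysis needs only calculus in one variable.
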